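# The Price of Batching in Neural and General Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batched bandit algorithms are typically shown to match their fully sequential versions with few batches. Gu et al. (2021) proved this for NeuralUCB, in the regime where the network acts as a kernel. We determine what happens for arbitrary rewards. Suppose that a class of metric entropy $H$ can be learned sequentially with regret $R\ge\sqrt{HT}$ in $T$ rounds. Up to logarithmic factors, with $B\ge H$ batches the worst-case optimal regret is $\min\{T,RH,RT/B\}$ for i.i.d. contexts and $\min\{T,RH,R\sqrt{T/B}\}$ for a static action set. With fewer batches it is linear in $T$. Thus batching can multiply the regret by the number of unknown weights of a ReLU network, even when there are polynomially more batches than unknown weights. The matching upper bounds are black-box conversions of any sequential algorithm. In contrast, in the kernel regime the determinant rule batches every algorithm almost without loss.

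## 1 Introduction

In a contextual bandit problem, a learner repeatedly chooses among the available actions and receives a noisy reward. In clinical trials, crowdsourcing and systems that retrain a large model, the rewards can be consulted only a limited number $B$ of times. A recurring finding is that this restriction is nearly free: for finite-armed, linear and kernel bandits, few batches suffice to recover the sequential regret.

Gu, Karbasi, Khosravi, Mirrokni and Zhou (2021) set out to extend this finding to general rewards. They showed that NeuralUCB (Zhou et al., 2020) keeps its $\tilde O(\tilde d\sqrt T)$ regret with $\sqrt T$ fixed batches or $\tilde O(\tilde d)$ adaptive ones, where $\tilde d$ is the effective dimension of the neural tangent kernel (NTK). Their analysis concerns one algorithm and linearizes the network. It leaves the underlying question open:

> If a reward class can be learned sequentially with regret $R$, what regret can be guaranteed with $B$ batches?

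A natural guess is $\tilde O(R)$ as soon as $B$ exceeds the entropy $H$ of the class, because there are only $H$ nats to learn. We show that this guess is false and find the correct answer. Our contributions are as follows.

- **A lower bound that survives many batches.** We construct classes on which batching multiplies the regret by $\tilde\Omega(\min\{H,T/B\})$ for i.i.d. contexts, and by $\tilde\Omega(\min\{H,\sqrt{T/B}\})$ for a static action set. For example, there is a ReLU network with $T^{0.1}$ unknown binary weights whose sequential regret is $\tilde O(\sqrt T)$, while every algorithm with $T^{0.9}$ batches has regret $\tilde\Omega(T^{0.6})$.

- **Matching black-box algorithms.** An adaptive scheme batches any sequential algorithm with $\tilde O(H)$ batches and loses a factor $\tilde O(H)$. For static action sets, a fixed uniform grid loses a factor $\tilde O(\sqrt{T/B})$. Neither result restricts the number of actions or the eluder dimension.

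- **Nearly lossless batching for kernels.** Under adversarial contexts, the determinant rule with ratio $q$ can simulate any sequential algorithm, essentially at the cost of multiplying the noise variance by $q$.

In our hard instances, the sequential learner uses each noisy reward as the address of its next query. It gathers only $O(\log T)$ nats while exploring, but it gathers them along a single path of a huge tree. A batched learner cannot build such a path until it has sampled enough to learn the hidden parameter itself.

**Notations.** We take $T\ge3$ and write $\ell=\log T$. The letters $c,C,C_1,\dots$ denote absolute positive constants, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide only powers of $\ell$. We write $[n]=\{1,\dots,n\}$, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ for a random variable $X$, and $\varphi_v$ for the density of $N(0,v)$.

## 2 Related Work

**Batched Bandits.** Batch–regret tradeoffs are known for finitely many arms (Perchet et al., 2016; Gao et al., 2019), linear contextual bandits (Han et al., 2020; Ruan et al., 2021) and kernel bandits (Li and Scarlett, 2022; Ma et al., 2026). The determinant rule is due to Abbasi-Yadkori et al. (2011). For arbitrary algorithms and classes, running parallel copies loses at most a factor $\lceil T/B\rceil$ (Weinberger and Ordentlich, 2002; Joulani et al., 2013). Provodin et al. (2021) give a related policy-agnostic bound. Our results identify when this factor can be improved.

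**Bandits with Function Approximation.** With $K$ actions and i.i.d. contexts, Simchi-Levi and Xu (2022) obtain regret $\tilde O(\sqrt{KHT})$ using $O(\log\log T)$ updates. Xiong et al. (2023) treat batches and rare switches under an eluder condition. These works match an upper bound for a family of classes, whereas we compare with the best sequential regret of the class at hand. The decision-estimation coefficient (Foster et al., 2021, 2023) bounds that regret from both sides, but with a gap depending on $H$, so it does not settle our question.

**Techniques.** Running an algorithm on a reference model is the device behind the lower bounds of Foster et al.; we use it algorithmically. Our fixed scheme borrows from speculative decoding (Leviathan et al., 2023), its sequence-level form (Anari et al., 2026) and pseudo-marginal sampling (Andrieu and Roberts, 2009). Our kernel scheme uses Gaussian data fission (Leiner et al., 2023). Raghavan et al. (2018) previously simulated linear rewards from a diverse batch in order to analyze the greedy algorithm.

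The lower bound combines pointer chasing (Nisan and Wigderson, 1993), the gap between sequential and classical Rademacher averages on trees (Rakhlin et al., 2015), low-degree truncation of likelihood ratios (Kunisky et al., 2019) and small-bias spaces (Naor and Naor, 1993).

## 3 Problem Setting

**Model.** In round $t\in[T]$ the learner sees a *context*, which is a finite nonempty set $\mathcal X_t$ of actions from a feature space $\mathcal X$, and selects $x_t\in\mathcal X_t$. In the *i.i.d.* model the contexts are independent draws from a possibly unknown distribution. The *static* model is the special case in which all $\mathcal X_t$ are equal. All maps are assumed measurable.

**Reward.** The reward is $r_t=h(x_t)+\xi_t$, with independent noise $\xi_t\sim N(0,1)$. The unknown function $h$ belongs to a known class $\mathcal F\subseteq[0,1]^{\mathcal X}$. A *problem* is such a class together with a family of context distributions.

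The problem has *entropy at most* $H\ge1$ if there is a set $\mathcal G\subseteq[0,1]^{\mathcal X}$ with $|\mathcal G|\le e^H$ that approximates every $h\in\mathcal F$ to within $1/T$ uniformly. For instance, a network with $p$ weights in $[-1,1]$ that is $L$-Lipschitz in its weights for the maximum norm has entropy $O(p\log(2+LT))$.

**Goal.** The regret of an algorithm $\mathcal A$ on a given instance is
$$R_T(\mathcal A)=\mathbb E\sum_{t=1}^T\Big(\max_{x\in\mathcal X_t}h(x)-h(x_t)\Big).$$
A *policy* $\pi$ maps a context to one of its actions, possibly at random. In the i.i.d. model we write $f(\pi)=\mathbb Ef(\pi(\mathcal X_t))$ for any function $f$, and $h^*=\mathbb E\max_{x\in\mathcal X_t}h(x)$.

**Reward Estimation.** Our first two algorithms designate certain batches, before playing them, as *training batches*. Each $f\in\mathcal G$ has weight $\exp(-\frac14\sum_t(r_t-f(x_t))^2)$, where the sum runs over the completed training batches. The *draft model* $g$ is the pointwise weighted median of $\mathcal G$.

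**Batch Setting.** A $B$-batch algorithm divides the horizon into at most $B$ intervals and sees the rewards of an interval only when it closes. As in Han et al. (2020), an action may depend on all contexts so far and on the rewards of closed batches. The grid may be fixed or chosen adaptively. Our lower bounds hold even if the decision to close a batch may depend on that batch's rewards, so they also cover rarely switching algorithms.

## 4 Algorithms

Each algorithm takes a sequential algorithm $\mathcal A$ as a black box and feeds it synthetic rewards. We regard $\mathcal A$ as deterministic given a random seed.

The baseline is *round robin*: run $\lceil T/B\rceil$ independent copies of $\mathcal A$ and give each copy one round per batch. In the i.i.d. model its regret is at most $\lceil T/B\rceil R_T(\mathcal A)$.

### 4.1 Fixed Batch Size Scheme

This scheme is for the static model. It guesses the next $k$ steps of $\mathcal A$, measures the guessed actions, and corrects the guess by rejection sampling. Set
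$$\tau=\lceil T/B\rceil,\qquad k=\Big\lceil\frac{\sqrt\tau}{110\,\ell}\Big\rceil,\qquad\rho=\lfloor\tau/k\rfloor,\qquad\kappa=\frac1{100\,\ell}.$$
If $k=1$, use round robin. Otherwise proceed as follows.

**Algorithm 1.** Keep a simulated history of $\mathcal A$, initially empty. Every full batch of $\tau$ rounds is a training batch and is played as below. A final partial batch is played arbitrarily.

1. Continue $\mathcal A$ from the simulated history for $k$ steps. Answer its action $x_s$ with $y_s\sim N(g(x_s),1)$.
2. Play each of $x_1,\dots,x_k$ either $\rho$ or $\rho+1$ times, filling the batch. Let $\bar r_s$ be the average of $\rho$ of the rewards for step $s$, and put $d_s=\bar r_s-g(x_s)$.
3. Let $\sigma$ be the first $s$ with $d_1^2+\dots+d_s^2>\kappa$, or $k$ if there is none. Redraw $y_\sigma\sim N(\bar r_\sigma,1-1/\rho)$.
4. With probability $\min\{1,L/2\}$, append $(x_s,y_s)_{s\le\sigma}$ to the simulated history, where
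$$L=\prod_{s<\sigma}\frac{\varphi_{1-1/\rho}(y_s-\bar r_s)}{\varphi_1(y_s-g(x_s))}.$$
5. Update $g$.

### 4.2 Adaptive Batch Size Scheme

This scheme is for the i.i.d. model. It drafts entire runs of $\mathcal A$ and tests them cautiously. It takes a regret bound $R\ge\sqrt T$ as input and uses $M=\lceil C_1(H+\ell)\rceil$ for a large constant $C_1$.

**Algorithm 2.** Start with any policy $\bar\pi$ and with $v=1$. For $n=1,2,4,\dots$, as long as $n\le T/M$, run an *epoch* of $M$ *attempts*. One attempt consists of four steps.

1. Play $\bar\pi$ for one batch of $n$ rounds and store the contexts.
2. Run a fresh copy of $\mathcal A$ offline on the stored contexts. Answer its action $x_s$ with a draw from $N(g(x_s),1)$, and record the policy $\pi_s$ that it uses in step $s$. Let $k$ be the first $s$ with $\sum_{i\le s}(v-g(x_i))>18R$, or $n$ if there is none. Let $\tilde\pi$ be the uniform mixture of $\pi_1,\dots,\pi_k$.
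3. For $m=1,2,4,\dots$, play $\tilde\pi$ for one batch of $m$ rounds. Stop once $m\ge k$ or the last batch has $\sum_t(v-r_t)>22R$.
4. With the final value of $m$, play $\tilde\pi$ for a training batch of $m$ rounds and update $g$.

At the end of the epoch, among the attempts with $m=n$ (if any), take the one with the largest average training reward. Replace $\bar\pi$ by its policy $\tilde\pi$, and replace $v$ by that average clipped to $[0,1]$. After the last epoch, play $\bar\pi$. Halt whenever round $T$ is completed.

### 4.3 Determinant Scheme for Kernel Rewards

Suppose that $h(x)=\langle\boldsymbol\theta,\boldsymbol\phi(x)\rangle$ for a known finite-dimensional feature map $\boldsymbol\phi$. Fix $q>1$ and $\lambda>0$. Write $\boldsymbol\phi_t=\boldsymbol\phi(x_t)$ and $\mathbf Z_t=\lambda\mathbf I+\sum_{i\le t}\boldsymbol\phi_i\boldsymbol\phi_i^\top$. The algorithm keeps a vector $\mathbf u$ into which real rewards are deposited and from which synthetic rewards are withdrawn.

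**Algorithm 3.** Set $t'=0$ and draw $\mathbf u\sim N(\mathbf 0,(1-1/q)\lambda\mathbf I)$. In round $t$:

1. Play the action $x_t$ chosen by $\mathcal A$.
2. If $\det\mathbf Z_t\ge q\det\mathbf Z_{t'}$, close the batch, add $\sum_{t'<i\le t}r_i\boldsymbol\phi_i$ to $\mathbf u$, and set $t'=t$.
3. With $\mathbf W=\mathbf Z_{t'}-\mathbf Z_{t-1}/q$, draw
$$y_t\sim N\big(\boldsymbol\phi_t^\top\mathbf W^{-1}\mathbf u,\;q-\boldsymbol\phi_t^\top\mathbf W^{-1}\boldsymbol\phi_t\big).$$
Give $y_t$ to $\mathcal A$ and subtract $y_t\boldsymbol\phi_t/q$ from $\mathbf u$.

## 5 Main Results

**Definition.** Consider all i.i.d. problems of entropy at most $H$ on which some sequential algorithm has regret at most $R$ on every instance. Let $\mathfrak R_{\rm iid}(T,B,H,R)$ be the supremum of their $B$-batch minimax regrets. Define $\mathfrak R_{\rm static}$ in the same way for static problems.

**Theorem 1 (price of batching).** There is a constant $C$ such that the following holds whenever $H\ge C\ell^3$, $\sqrt{HT}\le R\le T$ and $1\le B\le T$.

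(a) If $B\ge CH\ell^2$, then
$$\mathfrak R_{\rm iid}=\tilde\Theta\Big(\min\Big\{T,\;RH,\;R\,\frac TB\Big\}\Big),\qquad\mathfrak R_{\rm static}=\tilde\Theta\Big(\min\Big\{T,\;RH,\;R\sqrt{\frac TB}\Big\}\Big).$$

(b) If $B\le H/(C\ell^2)$, then both quantities are $\Theta(T)$.

**Remark.** The tradeoff has a long plateau. Once $B$ passes $H$, further batches do not improve the worst case until $B$ reaches $T/H$ for i.i.d. contexts, or $T/H^2$ for a static action set. Beyond the plateau, round robin is optimal for i.i.d. contexts, while the ability to repeat an action gives a quadratic improvement in the overhead.

The core of Theorem 1 is the following lower bound.

**Theorem 2.** There are constants $c,C$ such that the following holds for $H\ge C\ell^3$, $C\ell\sqrt T\le R\le T$ and $1\le B\le T$. There exist an i.i.d. problem and a static problem, each with $|\mathcal F|\le2^H$ and sequential regret at most $R$, on which every $B$-batch algorithm has worst-case regret at least
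$$c\min\Big\{T,\frac{RH}{\ell^2},\frac{RT}{B\ell}\Big\}\qquad\text{and}\qquad c\min\Big\{T,\frac{RH}{\ell^2},R\sqrt{\frac T{B\ell}}\Big\},$$
respectively. In both problems the context distribution is known, and $h$ is computed by a ReLU network of size $\mathrm{poly}(T)$ whose only unknown parameters are at most $H$ binary biases.

The next two theorems give the matching upper bounds for problems of entropy at most $H$.

**Theorem 3.** In the static model, Algorithm 1 uses a fixed grid of at most $B$ batches. On every instance its regret is
$$O\big(\ell\sqrt{T/B}\;R_T(\mathcal A)+HT/B\big).$$

**Theorem 4.** In the i.i.d. model, Algorithm 2 uses $O((H+\ell)\ell^2)$ batches. On every instance with $R_T(\mathcal A)\le R$, where $R\ge\sqrt T$, its regret is $O((H+\ell)\ell R)$.

For kernel rewards the price essentially disappears.

**Theorem 5.** Let $\|\boldsymbol\theta\|\le S$, and let the contexts be chosen by an adversary that sees $\boldsymbol\theta$ and the past actions. Put $\gamma=\log\det(\mathbf Z_T/\lambda)$ and $\mu=S\sqrt{(1-1/q)\lambda}$. Algorithm 3 uses at most $1+\gamma/\log q$ batches, and its regret is at most
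$$e^{\mu\sqrt{2\ell}}\max\{1,R_T^{(q)}(\mathcal A)\}.$$
Here $R_T^{(q)}(\mathcal A)$ is the sequential regret of $\mathcal A$ on the same instance with noise $N(0,q)$.

**Remark.** For $\varepsilon\le1$, take $q=1+\varepsilon$ and $\lambda=\varepsilon/(2S^2\ell)$. The factor is then at most $e^\varepsilon$, with $O(1+\gamma/\varepsilon)$ batches.

This covers the setting of Gu et al. (2021) with Gaussian noise. Take as features the rows of the Cholesky factor of the NTK matrix $\mathbf G$ of the $TK$ feature vectors; these rows can be computed online. Then $\|\boldsymbol\theta\|^2=\mathbf h^\top\mathbf G^{-1}\mathbf h$, where $\mathbf h$ lists the mean rewards, and $\gamma\le\tilde d\log(1+TK/\lambda)$.

**Remark.** The sequential algorithm in Theorem 2 keeps its guarantee when the noise variance is 2. Hence Theorem 5 has no analogue for general classes of small entropy.

## 6 Proof of the Main Results

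### 6.1 Proof of Theorem 2

We treat both models together. In the i.i.d. model let $\mathcal C=[T^2]$ and $n_0=C_1B\ell$. In the static model let $\mathcal C=\{1\}$ and $n_0=\sqrt{C_1TB\ell}$. Set
$$n=\Big\lceil\max\Big\{R,\frac{C_1\ell^2T}H,n_0\Big\}\Big\rceil,\qquad\epsilon=\sqrt{\frac{A\ell}n},\qquad\Delta=\frac R{2n},\qquad\vartheta=\frac{n\epsilon}4.$$
The constants $A\ge64$, $C_1$ and $C$ are chosen large, in this order. Then $n\le2C_1\ell T\le T^2$ and $R^2\ge16An\ell$. It follows that $2\epsilon\le\Delta\le1/2$. Also $\vartheta\ge2$.

**The instance.** A *path* is a string $\omega=(c_1,b_1,\dots,c_n,b_n)$ with *tags* $c_j\in\mathcal C$ and bits $b_j\in\{\pm1\}$. Its *nodes* are the prefixes $v_j=(c_1,b_1,\dots,b_{j-1},c_j)$ for $j\in[n]$. Let $\mathcal V$ be the set of all nodes.

In each round a tag is drawn uniformly from $\mathcal C$. The available actions are all paths, together with all nodes that end in the current tag. For signs $z\in\{\pm1\}^{\mathcal V}$, define the score $\Psi_z(\omega)=\sum_jb_jz(v_j)$ and the rewards
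$$h_z(v)=\tfrac12+\epsilon z(v),\qquad h_z(\omega)=\tfrac12+\Delta\,\mathbf 1\{\Psi_z(\omega)\ge\vartheta\}.$$
Call a path *winning* if its score is at least $\vartheta$. Choosing $b_j=z(v_j)$ successively produces a winning path. Hence every action other than a winning path has regret between $\Delta/2$ and $3\Delta/2$.

**A sequential algorithm.** In round $j\le\min\{n,T\}$, extend the current string by the current tag, play the resulting node $v_j$, and set $b_j=\mathrm{sign}(r_j-\frac12)$. In any remaining rounds, play the completed path.

The variables $b_jz(v_j)=\mathrm{sign}(\epsilon+z(v_j)\xi_j)$ are i.i.d. Since $\epsilon\le1/4$, their mean is at least $\epsilon/2$ for any noise variance up to 2. By Hoeffding's inequality, the path fails to win with probability at most $e^{-n\epsilon^2/32}\le1/T$. So for every $z$ the regret is at most $\frac32n\Delta+\Delta\le R$.

**Batched algorithms.** Fix a $B$-batch algorithm, its random seed and the sequence of tags. In the i.i.d. model, assume that the tags are distinct, which has probability at least $1/2$. Each node can then be played at most once. So the nodes of any one path are played at most $N$ times in total, where $N=n$ in the i.i.d. model and $N=T$ in the static model. In both cases,
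$$n^2\ge C_1NB\ell.\tag{1}$$

Let $P_z$ be the law of the transcript in the *muted* environment, where nodes have mean $h_z$ and all paths have mean $1/2$. Write $y_t=r_t-\frac12$ and $p=2\lceil\ell\rceil+4$. Let $\hat\omega$ be any path computed from the transcript. The first lemma bounds its score when the signs are independent.

**Lemma 6.** If $z$ is uniform on $\{\pm1\}^{\mathcal V}$, then $\mathbb E_z\mathbb E_{P_z}\Psi_z(\hat\omega)^p\le(\vartheta/2)^p$.

*Proof.* Given the first $t$ rewards, the signs are independent with means
$$m_t(v)=\tanh\Big(\epsilon\sum_{i\le t:\,x_i=v}y_i\Big).$$
Let $M_t(\omega)=\sum_jb_jm_t(v_j)$, and let $N_t(\omega)$ count the plays of nodes of $\omega$ up to round $t$.

If $v$ is played in round $t$, then $m_t(v)=\tanh(a+\epsilon^2z(v)+\epsilon\xi_t)$, with $a$ determined by the past. Given $z(v)$, this is an $\epsilon$-Lipschitz function of $\xi_t$. Its conditional means for the two values of $z(v)$ differ by at most $2\epsilon^2$. By Gaussian concentration and Hoeffding's lemma, the martingale increment $m_t(v)-m_{t-1}(v)$ has conditional moment generating function at most $e^{u^2(\epsilon^2+\epsilon^4)/2}\le e^{u^2\epsilon^2}$. Hence, for each real $u$ and each path $\omega$,
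$$Y_t(\omega)=\exp\big(uM_t(\omega)-u^2\epsilon^2N_t(\omega)\big)$$
is a supermartingale.

Consider a batch that starts after round $t'$ and ends with round $t''$. The actions that would be played if the batch never closed are determined at time $t'$. The nodes among them form a set $U$ of size at most $T$.

During the batch, the ratio $Y_t(\omega)/Y_{t'}(\omega)$ depends on $\omega$ only through the pairs $(v_j,b_j)$ with $v_j\in U$. The deepest such pair determines all the others, because a node spells out the nodes and bits before it. There are therefore at most $2T+1$ distinct ratio processes. Bounding their maximum by their sum and applying optional stopping gives
$$\mathbb E\max_\omega Y_{t''}(\omega)\le3T\cdot\mathbb E\max_\omega Y_{t'}(\omega).$$

After $B$ batches, $\mathbb E\max_\omega Y_T(\omega)\le(3T)^B$. Since $N_T(\omega)\le N$, we have $\mathbb Ee^{uM_T(\hat\omega)}\le(3T)^Be^{u^2\epsilon^2N}$ for all $u$. Thus, for $w\ge0$,
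$$\mathbb P\big(|M_T(\hat\omega)|\ge2\epsilon\sqrt{N(B\log(3T)+w)}\big)\le2e^{-w},$$
which gives $\|M_T(\hat\omega)\|_p\le C_2\epsilon\sqrt{NB\ell}$.

Given the transcript, $\Psi_z(\hat\omega)-M_T(\hat\omega)$ is a sum of $n$ independent centered terms bounded by 2. Its $p$-norm is therefore at most $C_2\sqrt{n\ell}$. By (1) and the definition of $\epsilon$,
$$\|\Psi_z(\hat\omega)\|_p\le C_2\,n\epsilon\,(C_1^{-1/2}+A^{-1/2})\le n\epsilon/8.\qquad\square$$

Independent signs have far too much entropy. We replace them with the following standard construction.

**Lemma 7 (Naor and Naor, 1993; Alon et al., 1992).** For integers $D,J\ge3$ and $\delta\in(0,1)$, there is a map $\{0,1\}^m\to\{\pm1\}^J$ with
$$m=O(\log D+\log\log J+\log(1/\delta))$$
such that, under a uniform seed, every product of between 1 and $D$ distinct coordinates has mean at most $\delta$ in absolute value. A coordinate can be computed from its index and the seed by a circuit of size $\mathrm{poly}(D,\log J,m)$.

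Index the nodes by bit strings of length $O(n\ell)$, and apply Lemma 7 with
$$k=\lceil3\epsilon^2T+p\log_2n\rceil,\qquad D=k+p,\qquad\delta=n^{-p}T^{-k}.$$
Let $\nu$ be the resulting law of $z$, and let $\mathcal F$ consist of the functions $h_z$ with $z$ in its support. The seed length is $O(A\ell^2T/n+\ell^3)$, which is at most $H$ when $C_1$ and $C$ are large.

The reward takes one of four values, selected by a circuit of size $\mathrm{poly}(T)$ acting on the seed and the action. A NAND gate equals $1-\mathrm{ReLU}(a+b-1)$, and each seed bit can be supplied as the bias of a unit with no inputs. This gives the network claimed in the theorem.

**Lemma 8.** The averages of $\mathbb E_{P_z}\Psi_z(\hat\omega)^p$ over $z\sim\nu$ and over uniform $z$ differ by at most 7.

*Proof.* Let $P_0$ be the law of the transcript when all means equal $1/2$. Let $I$ be the set of rounds in which a node is played, and put $W_z=\sum_{t\in I}y_tz(x_t)$. Then
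$$\mathbb E_{P_z}\Psi_z(\hat\omega)^p=\mathbb E_{P_0}\big[e^{-\epsilon^2|I|/2}\,e^{\epsilon W_z}\,\Psi_z(\hat\omega)^p\big].$$

Let $E_k(w)=\sum_{j\le k}w^j/j!$, so that $|e^w-E_k(w)|\le2^{-k}e^{2|w|}$. For fixed $z$ we have $\mathbb E_{P_0}e^{uW_z}\le e^{u^2T/2}$. Replacing $e^{\epsilon W_z}$ by $E_k(\epsilon W_z)$ therefore changes the expectation by at most
$$n^p\,2^{-k}\cdot2e^{2\epsilon^2T}\le2.$$

For a fixed transcript, $E_k(\epsilon W_z)\Psi_z(\hat\omega)^p$ is a polynomial in $z$ of degree at most $D$. The absolute values of its coefficients sum to at most
$$n^pE_k\Big(\sum_t|y_t|\Big)\le n^pT^k\exp\Big(\frac1T\sum_t|y_t|\Big).$$
Its averages under the two priors differ by at most $\delta$ times this sum. By Jensen's inequality, the $P_0$-expectation of that bound is at most $\mathbb Ee^{|\xi_1|}\le3$. The total error is at most $2+2+3$. $\square$

*Proof of Theorem 2.* Apply Lemmas 6 and 8 to the path played in round $t$, using a default path if a node is played. For $z\sim\nu$, Markov's inequality shows that this path wins with probability at most
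$$2^{-p}+7\vartheta^{-p}\le8\cdot2^{-p}\le\frac1{2T}.$$
So with probability at least $1/2$, no winning path is played in the muted environment. When driven by the same noise, the true and muted environments agree until a winning path is played. The same conclusion therefore holds in the true environment.

Averaging over the seed and the tags, the expected regret for $z\sim\nu$ is at least
$$\frac12\cdot\frac12\cdot\frac{T\Delta}2=\frac{RT}{16n}.$$
Substituting the value of $n$ proves both bounds. $\square$

### 6.2 Proof of Theorem 3

Call a training batch a *miss* if $\sum_t(g(x_t)-h(x_t))^2>1/2$, where the sum runs over the batch and $g$ is the draft model at its start. The following lemma is a noisy version of the halving argument (Littlestone, 1988).

**Lemma 9.** Suppose that the training batches contain at most $2T$ rounds in total and are closed without looking at their rewards. Then the number $D$ of misses satisfies $\mathbb Ee^{D/600}\le\sqrt{2e^H}$. In particular, $\mathbb ED=O(H)$.

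*Proof.* Multiplying all weights by a common factor, we may write them as
$$w(f)=\exp\sum_t\Big(\tfrac12\xi_t(f-h)(x_t)-\tfrac14(f-h)^2(x_t)\Big).$$
Condition on the past and on the actions of a training batch, and let $e(f)=\sum_t(f-h)^2(x_t)$ over that batch. In expectation, the batch multiplies $w(f)$ by $e^{-e(f)/8}$.

Let $\bar w$ be the normalized weights before the batch, and let $G=\{f:e(f)\le1/8\}$. Since $g$ is a median, at each $x$ the functions with $|f-h|(x)\ge|g-h|(x)$ have $\bar w$-mass at least $1/2$. So if $\bar w(G)\ge3/4$, then
$$\tfrac14e(g)\le\sum_{f\in G}\bar w(f)e(f)\le\tfrac18,$$
and the batch is not a miss. On a miss, the total weight $W$ is therefore multiplied in expectation by at most $1-\frac14(1-e^{-1/64})\le e^{-1/300}$. It follows that, at the end, $\mathbb E[We^{D/300}]\le e^H$.

Take $f_0\in\mathcal G$ within $1/T$ of $h$. Then
$$\mathbb EW^{-1}\le\mathbb Ew(f_0)^{-1}\le\exp\big(\tfrac38\cdot2T\cdot T^{-2}\big)\le2.$$
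The Cauchy–Schwarz inequality completes the proof. $\square$

*Proof of Theorem 3.* If $k=1$, then $\tau\le110\ell\sqrt\tau$ and round robin satisfies the bound. Assume $k\ge2$. Then
$$1500\,\ell^2k\le\rho\le110\,\ell\sqrt\tau.$$

Fix a full batch and condition on the past. Let $Q$ be the law of the block $(x_s,\bar r_s,y_s)_{s\le\sigma}$ after the redraw in Step 3. Its entries can be generated in the order $x_1,\bar r_1,y_1,x_2,\dots$, with $\bar r_s\sim N(h(x_s),1/\rho)$. The event $\{s<\sigma\}$ is decided before $y_s$ is drawn.

Let $P$ be the law obtained by drawing every $y_s$ from $N(\bar r_s,1-1/\rho)$. Then $L=dP/dQ$. Under $P$, given all earlier steps, $y_s\sim N(h(x_s),1)$. So $P$ describes a true continuation of $\mathcal A$ up to the stopping time $\sigma$.

*The ratio $L$ is nearly bounded.* For $|\alpha|\le11\ell$ and $\zeta\sim N(0,1)$, a Gaussian integral gives
$$\mathbb E\Big(\frac{\varphi_{1-1/\rho}(\zeta-d)}{\varphi_1(\zeta)}\Big)^\alpha=\frac{(1-1/\rho)^{(1-\alpha)/2}}{\sqrt{1+(\alpha-1)/\rho}}\exp\Big(\frac{\alpha(\alpha-1)d^2}{2(1+(\alpha-1)/\rho)}\Big)\le e^{144\ell^2(\rho^{-2}+d^2)}.$$
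The inequality uses $|\log(1+w)-w|\le w^2$ for $|w|\le1/2$; the first-order terms in the prefactor cancel.

We apply this bound step by step. Since $\sum_{s<\sigma}d_s^2\le\kappa$ and $k\rho^{-2}\le\kappa$, it yields $\mathbb E_QL^{\pm11\ell}\le e^{288\ell^2\kappa}\le T^3$. By Markov's inequality,
$$Q(L<1/2)\le T^{-4},\qquad\mathbb E_Q[L\mathbf 1\{L>2\}]\le2T^{-4}.\tag{2}$$

*Charging the regret to $\mathcal A$.* Let $V\in[0,T]$ be the expected regret that $\mathcal A$ would incur from the simulated history until its step $T$, given true rewards. Let $X$ be the decrease in $V$ caused by appending the block, and let $\Gamma=\sum_{s\le\sigma}(h^*-h(x_s))$. Optional stopping gives $\mathbb E_PX=\mathbb E_P\Gamma$. By (2), the expected decrease in $V$ during the batch is
$$\mathbb E_Q[\min\{1,L/2\}X]\ge\tfrac12\mathbb E_P\Gamma-T^{-3}.$$
Also by (2), $\mathbb E_Q\Gamma\le2\mathbb E_P\Gamma+T^{-3}$. The initial value of $V$ has mean $R_T(\mathcal A)$, so summing over batches gives
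$$\sum_{\text{batches}}\mathbb E\Gamma\le4R_T(\mathcal A)+5T^{-2}.$$

*Truncated blocks are rare.* The regret of a batch is at most $(\rho+1)\Gamma+\tau\mathbf 1\{\sigma<k\}$. With probability at least $1-2T^{-2}$, we have $(\bar r_s-h(x_s))^2\le6\ell/\rho$ for all $s\le k$. If in addition the batch is not a miss, then
$$\sum_{s\le k}d_s^2\le\frac{1+12k\ell}\rho\le\kappa,$$
and so $\sigma=k$. Including the final partial batch, the total regret is at most
$$(\rho+1)\big(4R_T(\mathcal A)+5T^{-2}\big)+\tau(\mathbb ED+2).$$
Lemma 9 completes the proof. $\square$

### 6.3 Proof of Theorem 4

There are $O(\ell)$ epochs, each with $M$ attempts of $O(\ell)$ batches. This gives the batch count. For the regret, we let all epochs finish even if they run past round $T$, which can only increase it. The training batches then contain at most $\sum_nMn\le2T$ rounds, so Lemma 9 applies.

Call an attempt *regular* if both of the following hold:

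- In Step 2, $|\sum_{i\le s}(g(x_i)-g(\pi_i))|\le R$ for every $s\le n$.
- In each batch of Steps 3 and 4, the total reward is within $R$ of its conditional mean.

Each deviation is a martingale sum of at most $T/M$ sub-Gaussian terms with variance proxy at most 2. Since $R^2\ge T$, it exceeds $R$ with probability at most $2e^{-M/4}$. There are $O(T)$ such sums, so all attempts are regular with probability $1-O(1/T)$.

We maintain the following invariant at the start of epoch $n$:
$$h^*-h(\bar\pi)\le12R/n,\qquad|v-h^*|\le12R/n.\tag{3}$$
It holds trivially for $n=1$.

*Cost of a regular attempt.* Under (3), Step 1 costs at most $12R$. If the final $m$ is at least 2, then the batch of size $m/2$ passed the test, so $\frac m2(v-h(\tilde\pi))\le23R$. Hence $m(h^*-h(\tilde\pi))\le58R$, which also holds for $m=1$. Steps 3 and 4 use at most $3m$ rounds, so the attempt costs $O(R)$.

*Progress of an attempt.* Call an attempt a *hit* if $m=n$ and $h^*-h(\tilde\pi)\le4R/n$. We claim that, given (3) and the past, an attempt is a hit, a miss or irregular with probability at least $1/32$.

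In Step 2, let $e_s=((g-h)^2)(\pi_s)$. Let $\sigma$ be the first $s\le n$ with $e_1+\dots+e_s>1$, or $n+1$ if there is none. Consider the event
$$E=\Big\{\sum_{s<\sigma}(h^*-h(\pi_s))\le4R\Big\}.$$
If $\mathcal A$ received true rewards, $E$ would have probability at least $3/4$ by Markov's inequality. The event is determined by the seed and the steps before $\sigma$. On these steps, the Kullback–Leibler divergence between the draft law and the true law is $\frac12\mathbb E\sum_{s<\sigma}e_s\le\frac12$. By Pinsker's inequality, $E$ has probability at least $1/4$ in the draft.

Suppose that $E$ holds and that the regularity conditions hold in Steps 2 and 3. For $s<\sigma$, Cauchy–Schwarz gives $\sum_{i\le s}(h-g)(\pi_i)\le\sqrt n\le R$. Therefore
$$\sum_{i\le s}(v-g(x_i))\le12R+4R+R+R=18R,$$
and so $k\ge\min\{\sigma,n\}$. The definition of $k$ also gives $k(v-g(\tilde\pi))\le20R$. There are three cases.

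1. If $m<k$, the test failed, so $m(v-h(\tilde\pi))>21R$. Then $m(g-h)(\tilde\pi)>R\ge\sqrt m$, and Jensen's inequality gives $m\cdot((g-h)^2)(\tilde\pi)>1$.
2. If $m\ge k$ and $\sigma\le n$, then $m\cdot((g-h)^2)(\tilde\pi)\ge\sum_{s\le k}e_s>1$.
3. If $m\ge k$ and $\sigma=n+1$, then $m=k=n$ and the attempt is a hit.

In the first two cases, the squared error on the training batch is a sum of independent $[0,1]$-valued variables with total mean above 1. By the Paley–Zygmund inequality, it exceeds $1/2$ with probability at least $1/8$. This proves the claim.

*Completing the induction.* By the Chernoff bound, with probability at least $1-e^{-M/256}$, at least $M/64$ attempts of the epoch are hits, misses or irregular. For large $C_1$, Lemma 9 shows that with probability $1-O(1/T)$ there are fewer than $M/64$ misses in the whole run. So outside an event of total probability $O(1/T)$, every epoch that starts with (3) contains a hit.

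By regularity, the selected attempt then satisfies $h^*-5R/n\le v\le h^*+R/n$ and $h(\bar\pi)\ge h^*-6R/n$. This implies (3) for $2n$.

The epochs cost $O(M\ell R)$ in total. After the last one, (3) holds for some $n>T/M$, so the remaining rounds cost at most $12MR$. The exceptional event contributes $O(1)$ to the regret of the $T$ actual rounds. $\square$

### 6.4 Proof of Theorem 5

Each closed batch multiplies $\det\mathbf Z_{t'}$ by at least $q$, which gives the batch count.

In Step 3, put $\mathbf W'=\mathbf W-\boldsymbol\phi_t\boldsymbol\phi_t^\top/q=\mathbf Z_{t'}-\mathbf Z_t/q$. The eigenvalues of $\mathbf Z_{t'}^{-1}\mathbf Z_t$ are at least 1, and their product is less than $q$. Hence $\mathbf W'\succ0$.

Let $\mathbf u'\sim N(\mathbf W'\boldsymbol\theta,\mathbf W')$ and $y\sim N(h(x_t),q)$ be independent, and set $\mathbf u=\mathbf u'+y\boldsymbol\phi_t/q$. Then $\mathbf u\sim N(\mathbf W\boldsymbol\theta,\mathbf W)$ and $\mathrm{Cov}(\mathbf u,y)=\boldsymbol\phi_t$. The law of $y$ given $\mathbf u$ is therefore exactly the one in Step 3. So Step 3 splits a vector with law $N(\mathbf W\boldsymbol\theta,\mathbf W)$ into a reward with law $N(h(x_t),q)$ and an independent remainder with law $N(\mathbf W'\boldsymbol\theta,\mathbf W')$.

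The noise of the open batch has influenced nothing before Step 2. That step therefore adds an independent $N(\mathbf D\boldsymbol\theta,\mathbf D)$ vector, where $\mathbf D$ is the increase in $\mathbf Z_{t'}$.

Consider the ideal run that starts from $\mathbf u\sim N(\mathbf W_0\boldsymbol\theta,\mathbf W_0)$, where $\mathbf W_0=(1-1/q)\lambda\mathbf I$. By induction, at every Step 3 the vector $\mathbf u$ has law $N(\mathbf W\boldsymbol\theta,\mathbf W)$ given the contexts, actions and synthetic rewards so far. The ideal run thus reproduces the sequential run with noise $N(0,q)$ exactly.

The actual run differs only in the mean of the initial $\mathbf u$. Its likelihood ratio $\Lambda$ with respect to the ideal run satisfies $\|\Lambda\|_\alpha\le e^{(\alpha-1)\mu^2/2}$ for $\alpha>1$. For the realized regret $X\in[0,T]$, Hölder's inequality gives
$$\mathbb E[\Lambda X]\le e^{(\alpha-1)\mu^2/2}\,T^{1/\alpha}\,(\mathbb EX)^{1-1/\alpha}.$$
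Taking $\alpha=1+\sqrt{2\ell}/\mu$ proves the bound. $\square$

### 6.5 Proof of Theorem 1

(a) The lower bounds follow from Theorem 2. The upper bound $T$ is trivial, $\tilde O(RH)$ is Theorem 4, and $O(RT/B)$ is round robin. In the static model, Theorem 3 gives $\tilde O(R\sqrt{T/B})$, because $B\ge H$ implies
$$HT/B\le\sqrt{HT}\sqrt{T/B}\le R\sqrt{T/B}.$$

(b) This is ordinary pointer chasing, and a static example suffices. Let $w=\lceil\log_2(2T^2)\rceil$, and let $u_1,\dots,u_B\in\{0,1\}^w$ be independent uniform words. There are two kinds of actions.

- A *probe* $(u_1',\dots,u_{j-1}';i)$, with $j\in[B]$ and $i\in[w]$, has mean $\frac12u_{j,i}$ if its listed words are correct, and 0 otherwise.
- A *guess* $(u_1',\dots,u_B')$ has mean 1 if it is correct, and 0 otherwise.

The entropy is $O(B\ell)\le H$. A sequential algorithm reads each bit with $O(\ell)$ plays, so its regret is $O(B\ell^2)\le H\le R$.

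Run a batched algorithm in the modified environment where, during batch $j$, every action listing at least $j$ words has mean 0. The at most $T$ actions scheduled for batch $j$ are then independent of $u_j$. With probability at least $1-BT2^{-w}\ge1/2$, no action scheduled in any batch $j$ lists $u_j$ in position $j$. On this event, the modified and true environments agree and the correct guess is never played. The expected regret is thus at least $T/4$. $\square$

## 7 Conclusions

We determined, up to logarithmic factors, the worst-case price of batching in terms of the entropy and the sequential regret of a reward class. In the kernel regime, every algorithm can be batched almost for free. Outside it, the regret can grow by the number of unknown parameters, even when batches are plentiful.

The results assume Gaussian noise, and they bound rounds of feedback rather than computation; Algorithms 1 and 2 keep weights on a cover of the class. The full tradeoff for $R<\sqrt{HT}$ remains open. Our hard instances have exponentially many actions, and it is also open whether the plateau persists when each action can be described with $\mathrm{poly}(H,\log T)$ bits.
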